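# How Far the Matrix Variate Gaussian Process Extends: Complex, Quaternionic and Clifford Models of Control-Affine Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the matrix variate Gaussian process (MVGP) model of Dhiman, Khojasteh, Franceschetti and Atanasov, the predictive covariance of a control-affine system is a multiple of one fixed row covariance after every data set. We determine all kernels that can be added to every MVGP prior with a given row covariance without losing this property, for independent Gaussian measurement noise. The row and noise covariances are assumed positive definite. They must be proportional, and the added kernel must be real, complex, quaternionic, or a member of one further family built from anticommuting matrices. In each case the scalar variance factor is computed at a cost independent of the state dimension $n$. We also classify the individual coregionalization priors with radial basis or Matérn kernels that have the property. Finally, consider making the safety constraint feasible at a state for every half-space whose boundary contains it. With zero prior mean, all these models need at least $n/\gcd(n,4)$ measurements, except for $n=8$, where one can suffice. The MVGP needs $n$. These bounds are attained.

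**Index Terms.** Gaussian process, control barrier function, covariance factorization, Hurwitz–Radon theorem, sample complexity

## I. Introduction

A robot that learns its dynamics online must update its uncertainty as fast as it recomputes its control input. Control barrier functions [3] turn that uncertainty into a safety constraint. For a general Gaussian process (GP) model with $n$ states, however, conditioning on $k$ measurements involves a $kn\times kn$ matrix.

Dhiman et al. [1], [2] reduce this to a $k\times k$ matrix. They use a prior covariance $B_0(x,x')\otimes A$ and a noise covariance $\sigma^2A$. The variance of the control barrier condition (CBC) of any barrier $h$ then factors as
$$
\operatorname{Var}[\mathrm{CBC}(x,u)]=\big(\underline u^\top B_k(x,x)\,\underline u\big)\big(\nabla h(x)^\top A\,\nabla h(x)\big),\qquad \underline u=(1,u^\top)^\top. \tag{1}
$$
One small matrix $B_k$ thus serves all barrier and Lyapunov constraints. They observe that this model is less expressive than the coregionalization GP (CoGP). We ask how much expressiveness can be recovered while keeping (1).

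This paper makes the following **contributions**. First, we give complex, quaternionic and Clifford extensions of the MVGP that are closed under conditioning and satisfy (1) (Proposition 1). Second, we prove that these are the only extensions when $B_0$ remains a free parameter, even if $A$ in (1) may change with the state and the data (Proposition 2). No regularity of the kernel is assumed. Third, for a single CoGP prior with a radial basis or Matérn kernel, we determine when (1) holds (Proposition 3). For a nonsingular coregionalization matrix we also find the exact span of the predictive covariances. Finally, for zero-mean priors in these classes, we find the least number of measurements that can make the safety constraint feasible in every direction (Proposition 4). The best improvement over the MVGP is a factor of $\gcd(n,4)$, or $8$ when $n=8$.

## II. Related Work

Many sufficient conditions for fast multi-output regression are known. They include Kronecker kernels [4], [5], Kronecker kernels with structured noise [6], and orthogonal mixing [7]. In geostatistics, proportional covariances are known to reduce cokriging to kriging [10]. Other safety filters regress directly on the scalar residual of one given barrier condition [8], [9]. Our concern is with necessary conditions on a model of the whole vector field.

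The closest classification results are in multivariate statistics. Andersson [11] showed that group-invariant covariance models decompose into real, complex and quaternionic parts. Jensen [12] classified the covariance models that are linear in both the covariance and its inverse. He used Jordan algebras, and his list also has a Clifford case. These results begin with a linear space of covariance matrices. We assume no symmetry and no linear space closed under inversion, and we constrain only one-point predictive covariances. Our Clifford family is in fact not closed under addition (Remark 3).

Several ingredients are classical. Complex GPs and quaternion kernels appear in [13], [14]. Hurwitz–Radon matrices are used to obtain scalar Gram matrices in space–time coding [15]. They also occur, together with the three division algebras, in Wolf's work on isoclinic subspaces [16]. To our knowledge, the classifications below and the resulting lower bound are new.

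## III. Problem Statement

Consider the system
$$
\dot x=f(x)+g(x)u=F(x)\underline u,\qquad x\in\mathcal X\subset\mathbb R^n,\quad u\in\mathcal U\subset\mathbb R^m,
$$
where $m\ge1$ and both sets have nonempty interior. The matrix function $F$ has a Gaussian prior. Measurements of $F(x_i)\underline u_i$ are corrupted by independent $\mathcal N(0,S)$ noise. Throughout, $S\succ0$ and $A\succ0$.

### A. Notation

A matrix is *scalar* if it is a multiple of $I$. For $n\times n$ matrices, set $\langle P,Q\rangle=\operatorname{tr}(P^\top Q)/n$, $|P|^2=\langle P,P\rangle$ and $P\wedge Q=(PQ-QP)/2$.

Let $V$ be the vector space of finitely supported maps $z:\mathcal X\to\mathbb R^{1+m}$, and put $F(z)=\sum_xF(x)z(x)$. We write $(x,w)$ for the map equal to $w$ at $x$ and zero elsewhere. The elements $(x,\underline u)$ with $u\in\mathcal U$ are called *admissible*. They span $V$.

A *kernel* is the bilinear covariance $K(y,z)=\operatorname{cov}(F(y),F(z))\in\mathbb R^{n\times n}$ of a Gaussian prior. A *scalar kernel* is a positive semidefinite symmetric bilinear form $b$ on $V$. The MVGP kernels are exactly the kernels $bA$, with $b((x,w),(x',w'))=w^\top B_0(x,x')w'$.

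A *data set* is a finite, possibly empty, list $D=(z_1,\dots,z_k)$ of admissible elements. Repetitions are allowed. The posterior kernel is
$$
K_D(y,z)=K(y,z)-K(y,D)\big(K(D,D)+I_k\otimes S\big)^{-1}K(D,z). \tag{2}
$$

### B. Separable Predictive Covariances

**Definition 1.** The model $(K,S)$ is *$A$-separable* if $K_D(z,z)$ is a multiple of $A$ for every $D$ and every admissible $z$. It is *weakly separable* if, for each $D$ and $x$, the matrices $K_D((x,\underline u),(x,\underline u))$, $u\in\mathcal U$, are multiples of one matrix. That matrix may depend on $D$ and $x$.

Since $K_D$ is bilinear, $A$-separability is equivalent to (1) holding for all barriers and all data.

**Problem 1.** Find all $(K,S)$ for which $(K+bA,S)$ is $A$-separable for every scalar kernel $b$. Find also the $A$-separable CoGP models.

**Problem 2.** Determine how many measurements these models need before the safety constraint of [1] can be feasible in every direction.

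We *normalize* a model by replacing $K$ and $S$ with $A^{-1/2}KA^{-1/2}$ and $A^{-1/2}SA^{-1/2}$. This commutes with (2) and reduces the problems to $A=I$.

## IV. Extensions of Matrix Variate Gaussian Process Regression

### A. Models Closed under Conditioning

A *Clifford space* is a linear space $E$ of skew-symmetric $n\times n$ matrices whose squares are scalar. Polarization gives
$$
PQ=-\langle P,Q\rangle I+P\wedge Q,\qquad P,Q\in E. \tag{3}
$$
An orthonormal basis of $E$ therefore consists of anticommuting skew-symmetric orthogonal matrices. Every nonzero element of $E$ is invertible.

**Lemma 1** (Hurwitz–Radon, see [17]). *Write $n=2^{4a+j}n'$ with $n'$ odd and $0\le j\le3$, and set $\rho(n)=8a+2^j$. The largest dimension of a Clifford space in $\mathbb R^{n\times n}$ is $\rho(n)-1$.*

By a *division algebra* we mean the span of $\{I\}$, $\{I,e_1\}$ or $\{I,e_1,e_2,e_1e_2\}$, where $e_1,e_2$ are anticommuting skew-symmetric orthogonal matrices. These are copies of the real numbers, the complex numbers and the quaternions.

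For a linear functional $\ell$ on $V$ and a linear map $v$ from $V$ to a Clifford space, write $\ell_z=\ell(z)$ and $v_z=v(z)$. Define
$$
(\ell\wedge v)(y,z)=\ell_yv_z-\ell_zv_y,\qquad (v\wedge v)(y,z)=v_y\wedge v_z.
$$

**Definition 2.** A normalized kernel is of *division type* if all its values lie in one division algebra. It is of *Clifford type* if
$$
K=bI+\Omega,\qquad \Omega=\ell\wedge v+\lambda\,v\wedge v, \tag{4}
$$
for a scalar kernel $b$, maps $\ell,v$ as above, and some $\lambda\in\mathbb R$.

The real division type is the MVGP. To interpret (4), put $\Gamma_z=\ell_zI+\lambda v_z$. By (3),
$$
\Gamma_y\Gamma_z^\top=\big(\ell_y\ell_z+\lambda^2\langle v_y,v_z\rangle\big)I-\lambda\,\Omega(y,z). \tag{5}
$$
Taking $\lambda=-1$ shows that the sum of an MVGP and an independent term $\Gamma_z\phi$, with $\phi\sim\mathcal N(0,I_n)$, is of Clifford type.

**Proposition 1.** *Let $A=I$ and $S=\sigma^2I$. Each type in Definition 2 is preserved by adding $bI$ and by conditioning, and is therefore $I$-separable. Given the scalar coordinates of the prior specified in the proof, $B_k(x,x)$ in (1) can be computed in $O(k(k+m)^2)$ operations, independently of $n$.*

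*Proof.* Adding $bI$ clearly preserves both types, and in both types $K(z,z)$ is scalar. It suffices to condition on one measurement, at $o\in V$. Write $K(o,o)+\sigma^2I=sI$, with $s>0$. The new kernel is
$$
K^+(y,z)=K(y,z)-K(y,o)K(o,z)/s.
$$
This preserves the division type.

For the Clifford type, put
$$
\beta_z=b(o,z),\qquad q_z=\Omega(o,z),\qquad \gamma_z=\ell_o\ell_z+\lambda^2\langle v_o,v_z\rangle.
$$
We claim that $q(V)$ is a Clifford space and that
$$
\gamma_o\,\Omega=\gamma\wedge q+\lambda\,q\wedge q, \tag{6}
$$
$$
|q_z|^2=|\ell_ov_z-\ell_zv_o|^2+\lambda^2\big(|v_o|^2|v_z|^2-\langle v_o,v_z\rangle^2\big). \tag{7}
$$
For $\lambda=0$, all three claims follow from $q_z=\ell_ov_z-\ell_zv_o$. For $\lambda\ne0$, equation (5) and $\Gamma_o^\top\Gamma_o=\gamma_oI$ give
$$
(\gamma_yI+\lambda q_y)(\gamma_zI-\lambda q_z)=\Gamma_y\Gamma_o^\top\Gamma_o\Gamma_z^\top=\gamma_o\Gamma_y\Gamma_z^\top.
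$$
Setting $y=z$ shows that $q_z^2$ is scalar and yields (7). Taking skew-symmetric parts yields (6).

Now $K(y,o)=\beta_yI-q_y$ and $K(o,z)=\beta_zI+q_z$. Hence $K^+=b^+I+\Omega^+$, where
$$
b^+(y,z)=b(y,z)-\frac{\beta_y\beta_z+\langle q_y,q_z\rangle}{s},\qquad
\Omega^+=\Omega-\frac{\beta\wedge q-q\wedge q}{s}.
$$
If $\gamma_o>0$, then (6) puts $\Omega^+$ in the form (4) with
$$
\ell^+=\gamma/\gamma_o-\beta/s,\qquad v^+=q,\qquad \lambda^+=\lambda/\gamma_o+1/s.
$$
If $\gamma_o=0$, then $\ell_o=0$, $\lambda v_o=0$ and $q_z=-\ell_zv_o$. In this case (4) holds with $\ell^+=\ell$, $\lambda^+=\lambda$ and $v_z^+=v_z-\beta_zv_o/s$.

For the operation count, let $y,z$ range over the $k$ data points and a basis of the $1+m$ directions at $x$. In the division type, store at most four coordinates of each $K(y,z)$. In the Clifford type, store $b(y,z)$, $\langle v_y,v_z\rangle$, $\ell_z$ and $\lambda$. The products $\langle q_y,q_z\rangle$ are obtained by polarizing (7). Each of the $k$ updates costs $O((k+m)^2)$. ∎

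### B. Completeness of the List

The converse has two steps. The first turns separability into algebraic identities, and the second solves them.

**Lemma 2.** *Suppose that, for every scalar kernel $b$, the model $(K+bI,S)$ satisfies the weak separability condition for all data sets of size at most six. Then $S$ is scalar and $K=b'I+\Omega$. Here $b'$ is a scalar kernel, and $\Omega$ is an alternating bilinear map into the skew-symmetric matrices such that, for all $o,y,z\in V$:*

- *(C1) $\Omega(o,y)^2$ is scalar;*
- *(C2) the symmetric part of $\Omega(o,y)\Omega(y,z)\Omega(z,o)$ is scalar.*

*Proof.* See Appendix A. ∎

**Lemma 3.** *An alternating bilinear map $\Omega$ into the skew-symmetric matrices that satisfies (C1) and (C2) either takes values in a division algebra or equals $\ell\wedge v+\lambda\,v\wedge v$ as in (4).*

*Proof.* See Appendix B. ∎

**Proposition 2.** *For any kernel $K$ and any $A,S\succ0$, the following are equivalent.*

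1. *$(K+bA,S)$ is $A$-separable for every scalar kernel $b$.*
2. *For every scalar kernel $b$, $(K+bA,S)$ satisfies the weak separability condition for all data sets of size at most six.*
3. *$S=\sigma^2A$ for some $\sigma>0$, and the normalized kernel is of division type or of Clifford type.*

*Proof.* Statement 1 implies 2 by definition. Lemmas 2 and 3 show that 2 implies 3. Proposition 1 shows that 3 implies 1. ∎

*Remark 1.* The quantifier over $b$ expresses that the enlarged model retains the free kernel $B_0$ of [1]. It cannot be dropped. If $G$ is an MVGP with $A=S=I$, then $O(x)G(x)$ is $I$-separable for every orthogonal matrix function $O$. We do not classify all individual separable priors. The next section does so within the CoGP class. •

## V. Coregionalization Models

The CoGP kernel [4], which [1] uses as its benchmark, is
$$
K((x,w),(x',w'))=\kappa(x,x')\,\Sigma(w,w'),\qquad \Sigma(w,w')=(w^\top\otimes I)\,\Sigma\,(w'\otimes I), \tag{8}
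$$
where $\Sigma\succeq0$ has size $(1+m)n$.

**Assumption 1.** We have $n\ge2$ and $\kappa(x,x')=\psi(\|x-x'\|)$. The profile $\psi$ is positive, is real-analytic on $(0,\infty)$, and satisfies $\psi(cR)/\psi(R)\to0$ as $R\to\infty$ for every $c>1$.

The radial basis kernel and all Matérn kernels have such profiles. A *cyclic product based at $w_0$* is a matrix
$$
C=\Sigma(w_0,w_1)\Sigma(w_1,w_2)\cdots\Sigma(w_l,w_0),\qquad l\ge0,\quad w_i\in\mathbb R^{1+m}.
$$
Expanding (2) produces sums of cyclic products over all orderings of the data. The next lemma isolates a single ordering and its reverse.

**Lemma 4.** *Let Assumption 1 hold and let $S=I$. If a linear space $\mathcal V$ contains $K_D(z,z)$ for every $D$ and every admissible $z$, then it contains $C+C^\top$ for every cyclic product $C$.*

*Proof.* See Appendix C. ∎

**Proposition 3.** *Consider the kernel (8) under Assumption 1.*

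*(a) Let $\Sigma\succ0$, and transform the outputs so that $S=I$. Let $\mathcal A$ be the algebra generated by $I$ and the $n\times n$ blocks of $\Sigma$. The matrices $K_D(z,z)$, over all $D$ and all admissible $z$, span exactly the symmetric elements of $\mathcal A$.*

*(b) Let $\Sigma\ne0$, possibly singular. The model is $A$-separable if and only if $S=\sigma^2A$ and, after normalization, one of the following holds:*

- *$K$ is of division type;*
- *$\Sigma(w,w')=\Gamma(w)\Gamma(w')^\top$ for a linear map $\Gamma$ into $\mathbb RI+E$, where $E$ is a Clifford space.*

*Proof.* See Appendix D. ∎

In the second alternative of (b), $\Sigma$ has rank at most $n$. Thus, under Assumption 1, the $A$-separable CoGP models with $\Sigma\succ0$ are exactly the real, complex and quaternionic ones with $S=\sigma^2A$.

*Remark 2.* A real matrix algebra closed under transposition is isomorphic to a direct sum of full matrix algebras over the three division algebras (see, e.g., [11]). Part (a) therefore shows that every linear restriction on the predictive covariances of a nonsingular CoGP comes from such a decomposition of its prior. •

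## VI. Measurements Needed for Feasible Safety Constraints

We now turn to Problem 2. Fix a state $x$, a margin $\zeta>0$ and a confidence multiplier $c\ge0$. Let $M_k(x)$ be the posterior mean of $F(x)$. For the half-space barrier $h(x')=a^\top(x'-x)$, the safety constraint of [1, Prop. 4] at $x$ is
$$
a^\top M_k(x)\underline u-c\sqrt{\operatorname{Var}[a^\top F(x)\underline u\mid D]}\ \ge\ \zeta. \tag{9}
$$
The posterior is *feasible in every direction at $x$* if (9) has a solution $u\in\mathcal U$ for each unit vector $a$. Define
$$
k_*(n)=\begin{cases}1,&n=8,\\ n/\gcd(n,4),&\text{otherwise.}\end{cases}
$$

**Proposition 4.** *Consider a zero-mean prior that satisfies statement 3 of Proposition 2, or is an $A$-separable CoGP as in Proposition 3(b).*

*(a) If the posterior after $k$ measurements is feasible in every direction at some state, then $k\ge k_*(n)$. For an MVGP, $k\ge n$. This holds for all measurement locations and all measured values.*

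*(b) Both bounds are attained. Let the true system be $\dot x=u$, with $\mathcal U$ the unit ball of $\mathbb R^n$, $S=\sigma^2I$ and $\zeta<1$. There are a zero-mean prior of division or Clifford type and $k_*(n)$ inputs whose posterior is feasible in every direction with probability tending to one as $\sigma\to0$. An MVGP achieves this with $n$ inputs.*

*Proof.* (a) If $a^\top M_k(x)=0$ for a unit vector $a$, then (9) has no solution. So $M_k(x)$ must have rank $n$. With zero prior mean,
$$
M_k(x)w=\sum_{i=1}^kK((x,w),z_i)\,\alpha_i,
$$
where the vectors $\alpha_i$ do not depend on $w$. Consequently $n\le\operatorname{rank}L$, where
$$
L(w)=\big(K((x,w),z_1),\dots,K((x,w),z_k)\big).
$$
Normalization does not change this rank. We bound it in each case.

- For the division type with algebra $\mathbb D$, $\operatorname{rank}L\le k\dim\mathbb D\le k\min\{4,\rho(n)\}$. For an MVGP, $\operatorname{rank}L\le k$.
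- For the Clifford type, $L$ is determined by the $k$ numbers $b(z,z_i)$, the number $\ell_z$ and the matrix $v_z$, where $z=(x,w)$. Lemma 1 gives $\operatorname{rank}L\le k+\rho(n)$. Each $\Omega(z_i,V)$ is a Clifford space by the proof of Proposition 1, so also $\operatorname{rank}L\le k\rho(n)$.
- In the second alternative of Proposition 3(b), $L$ is determined by $\Gamma(w)$, so $\operatorname{rank}L\le\rho(n)$.

In all cases $k\ge1$, and
$$
n\le k\rho(n),\qquad n\le\max\{4k,\ k+\rho(n)\}. \tag{10}
$$
If $8\nmid n$, then $\rho(n)=\gcd(n,4)$ and the first inequality gives the claim. If $8\mid n$ and $n\ge16$, then $\rho(n)\le2\log_2n+2\le3n/4$. The second inequality then gives $k\ge n/4$. For $n=8$ the claim is $k\ge1$.

(b) Let $d\in\{1,2,4\}$ divide $n$, or let $d=n=8$, and put $k=n/d$. Identify $\mathbb R^d$ with the real numbers, complex numbers, quaternions or octonions. Split $u\in\mathbb R^n$ into blocks $u^{(1)},\dots,u^{(k)}\in\mathbb R^d$.

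Let $\Gamma(\xi)$ act on $\mathbb R^n$ by left multiplication by $\xi\in\mathbb R^d$ in every block. Then $\Gamma(\xi)\Gamma(\xi)^\top=\|\xi\|^2I$, and the imaginary elements $\xi$ give a Clifford space. Take the prior
$$
F(x)\underline u=\sum_{j=1}^k\Gamma(u^{(j)})\phi_j,\qquad \phi_j\sim\mathcal N(0,I_n)\ \text{independent}.
$$
It is an MVGP for $d=1$ and is of division type for $d\le4$. For $d=n=8$ it is of Clifford type by (5).

Let $\mathbf 1_j$ be the vector with the unit element in block $j$ and zeros elsewhere. The input $\mathbf 1_j$ produces the measurement $\mathbf 1_j+\varepsilon_j$, which the model treats as a noisy observation of $\phi_j$. Since $\sum_j\Gamma(u^{(j)})\mathbf 1_j=u$, the posterior of $F(x)\underline u$ after these $k$ inputs is
$$
\mathcal N\left(\frac{u+\sum_j\Gamma(u^{(j)})\varepsilon_j}{1+\sigma^2},\ \frac{\sigma^2\|u\|^2}{1+\sigma^2}\,I\right).
$$
For $u=a$, the left side of (9) is at least $(1-\sum_j\|\varepsilon_j\|)/(1+\sigma^2)-c\sigma$. This bound does not depend on $a$ and tends to $1$ in probability as $\sigma\to0$. ∎

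Without separability, the lower bound fails. For the same system, the zero-mean prior $F(x)\underline u=\theta u$ with $\theta\sim\mathcal N(0,1)$ is feasible in every direction after one accurate measurement, for every $n$.

*Remark 3.* The Clifford type is not closed under addition. For $n=8$ and $m=16$, consider the sum $\Gamma(u^{(1)})\phi_1+\Gamma(u^{(2)})\phi_2$ of two independent octonionic terms. The inputs $\mathbf 1_1,\mathbf 1_2$ give $\operatorname{rank}L=16$. This exceeds both $4k=8$ and $k+\rho(8)=10$, so the sum is of neither type. •

## VII. Special Case: Fewer Than Eight States

For $n<8$, Proposition 2 leaves only the division type.

**Odd $n$.** Every Clifford space is zero, so the MVGP has no proper extension in the sense of Problem 1. This covers the three-state Ackermann vehicle of [1].

**$n=2$ or $n=6$.** Clifford spaces have dimension at most one, so the only proper extension is complex. This covers the pendulum of [1]. A natural instance is a planar vehicle whose input gain is an unknown scaling followed by an unknown rotation. The complex model learns its response in both input directions from motion in one.

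**$n=4$.** Clifford spaces have dimension at most three. Suppose $e_1,e_2,e_3$ is an orthonormal basis of one. The eigenspaces of the symmetric matrix $e_1e_2e_3$ are invariant under $e_1$ and $e_2$, so their dimensions are multiples of four. Hence $e_1e_2e_3=\pm I$, and every kernel of the form (4) takes values in a quaternion algebra.

At $n=8$ the Clifford type gives additional models. For the octonionic prior in Proposition 4(b), $\Omega(o,V)$ has dimension seven whenever $o$ has a nonzero input. A division algebra allows at most three.

## VIII. Conclusion

With $B_0$ left free, the variance factorization of [1] extends to the complex, quaternionic and Clifford models and to no others. It also requires the noise covariance to be proportional to the row covariance. For zero-mean priors and $n\ne8$, these extensions reduce the number of measurements needed for feasibility in every direction by a factor of at most four. The classification of individual separable priors outside the coregionalization class remains open.

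## Appendix A. Proof of Lemma 2

*Step 1: unvisited states.* Let $|D|\le6$, and let $x_*$ be a state that does not occur in $D$. We show that $(K+bI)_D(z,z)$ is scalar for every admissible $z=(x_*,\underline u)$.

By hypothesis, this matrix equals $\theta(u)A'$ for one matrix $A'$. Suppose that $A'$ is not scalar and that $\theta(u_1)\ne0$ for some $u_1\in\mathcal U$. Choose $u_2\ne u_1$ in $\mathcal U$, and choose $B_*\succeq0$ with
$$
\underline u_1^\top B_*\underline u_1=0,\qquad \underline u_2^\top B_*\underline u_2=1.
$$
Add the scalar kernel $y(x_*)^\top B_*z(x_*)$ to $b$. This changes only the first term of (2). The predictive covariances at $u_1$ and $u_2$ become $\theta(u_1)A'$ and $\theta(u_2)A'+I$. They are linearly independent, which contradicts the hypothesis.

In particular, taking $D$ empty shows that $K(z,z)$ is scalar for every admissible $z$.

*Step 2: inverse Gram matrices.* Let $D$ consist of $k\le6$ linearly independent admissible elements. Let $\mathcal S$ be the linear space of symmetric $kn\times kn$ matrices $M$ such that $(\xi^\top\otimes I)M(\xi\otimes I)$ is scalar for every $\xi\in\mathbb R^k$. It is invariant under congruence by $G\otimes I$ for any $k\times k$ matrix $G$. Put $H=K(D,D)+I_k\otimes S$.

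Take an admissible $z_*$ at a new state. The elements of $D$ together with $z_*$ are linearly independent. Given $T\succ0$, $\xi\in\mathbb R^k$ and $\tau\in\mathbb R$, we can therefore choose a scalar kernel with $b(D,D)=T$ and $b(D,z_*)=\tau\xi$, by making $b(z_*,z_*)$ large. Step 1 and (2) show that
$$
\big(K(z_*,D)+\tau\xi^\top\otimes I\big)(H+T\otimes I)^{-1}\big(K(D,z_*)+\tau\xi\otimes I\big)
$$
is scalar for every $\tau$. The coefficient of $\tau^2$ gives
$$
(H+T\otimes I)^{-1}\in\mathcal S\qquad\text{for all }T\succ0. \tag{11}
$$

*Step 3: expansion.* With $T=I/\epsilon$, the matrix in (11) is $\epsilon I-\epsilon^2H+O(\epsilon^3)$. Thus $H\in\mathcal S$. Its diagonal blocks $K(z_i,z_i)+S$ are scalar, so $S=\sigma^2I$. Its off-diagonal blocks have scalar symmetric parts.

Apply this to pairs from a basis of $V$ made of admissible elements. We obtain $K=b'I+\Omega$, where $b'=\operatorname{tr}K/n$ is a scalar kernel and $\Omega$ has skew-symmetric values. The relation $K(z,y)=K(y,z)^\top$ makes $\Omega$ alternating.

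Next fix $G\succ0$ and take $T=G^{-1}/\epsilon-b'(D,D)-\sigma^2I$, which is positive definite for small $\epsilon>0$. Write $W=\Omega(D,D)$ and $\widehat G=G\otimes I$. The matrix in (11) becomes
$$
\sum_{j\ge0}(-1)^j\epsilon^{j+1}\widehat G(W\widehat G)^j.
$$
Every coefficient lies in $\mathcal S$. By congruence, so do $W\widehat GW$ and $W\widehat GW\widehat GW$. By continuity, this remains true for $G\succeq0$.

Let $\xi,\eta,\eta'$ be the coordinate vectors of $o,y,z\in\operatorname{span}D$. Testing the first matrix against $\xi$ with $G=\eta\eta^\top$ gives (C1). Testing the second with $G=\eta\eta^\top+\eta'\eta'^\top$ gives (C2), because $\Omega(y,y)=\Omega(z,z)=0$.

Finally, in a basis of admissible elements, (C1) and (C2) are polynomial identities of degree at most six in the coordinates of $o,y,z$. Each monomial involves at most six basis elements. The identities hold on the span of any six, so they hold on $V$. ∎

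## Appendix B. Proof of Lemma 3

We use one elementary fact. Let $\alpha,\beta$ be linear maps with $\operatorname{rank}\beta\ge2$, and suppose that $\alpha(z)\in\mathbb R\beta(z)$ whenever $\beta(z)\ne0$. Then $\alpha$ is a constant multiple of $\beta$. Indeed, if $\beta(z)$ and $\beta(z')$ are independent, evaluation at $z+z'$ shows that their factors agree. Two parallel nonzero images can both be compared with a third, independent one. The vectors outside $\ker\beta$ span the domain.

*Step 1: three elements.* By (C1), $E_o=\Omega(o,V)$ is a Clifford space for each $o$. Let $P=\Omega(o,y)$, $Q=\Omega(o,z)$ and $R=\Omega(y,z)$. Any two of these lie in a common Clifford space, so all three span a Clifford space. We claim that
$$
P,Q\text{ linearly independent}\ \Longrightarrow\ R\in\operatorname{span}\{P,Q,P\wedge Q\}. \tag{12}
$$
Suppose that $R\notin\operatorname{span}\{P,Q\}$. Choose an orthonormal basis $e_1,e_2,e_3$ of $\operatorname{span}\{P,Q,R\}$ whose first two elements span $P,Q$. A product $e_ie_je_l$ with a repeated index is skew-symmetric, whereas $e_1e_2e_3$ is symmetric. The symmetric part of $PRQ$ is therefore $e_1e_2e_3$ times the nonzero determinant of the coordinates of $P,R,Q$. By (C2), $e_1e_2e_3$ is scalar. Hence $e_3=\pm e_1e_2$, which proves (12).

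*Step 2: division algebras.* Choose $o$ to maximize $r=\dim E_o$.

Suppose that $r\le1$ and that $\Omega(y,z)$ and $\Omega(y',z')$ are nonzero. A real vector space is not a finite union of proper subspaces. So some $t$ has both $\Omega(y,t)\ne0$ and $\Omega(y',t)\ne0$. Consecutive matrices in the list
$$
\Omega(y,z),\quad\Omega(y,t),\quad\Omega(y',t),\quad\Omega(y',z')
$$
are parallel. All values of $\Omega$ thus lie in one real or complex division algebra.

Now let $r\ge2$. Put $E=E_o$ and $v=\Omega(o,\cdot)$, and let $E\wedge E$ be the span of the products $P\wedge Q$ with $P,Q\in E$. Fix $y_0,z_0$ with independent images under $v$. For any $y,z$, the images of $y+\epsilon y_0$ and $z+\epsilon z_0$ are independent for all but finitely many $\epsilon$. Applying (12) and letting $\epsilon\to0$ gives
$$
\Omega(V,V)\subset E+E\wedge E.
$$
Let $e_1,\dots,e_r$ be an orthonormal basis of $E$. If $r=2$, or if $r=3$ and $e_1e_2e_3$ is scalar, this space lies in a quaternion algebra and we are done.

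*Step 3: a direct sum.* In the remaining cases, the matrices $e_i$ and $e_ie_j$ ($i<j$) are linearly independent.

For $r\ge4$ they are orthonormal, because products of two, three or four distinct generators have trace zero. For two or four factors, this follows from cyclicity of the trace. For three, conjugate by a fourth generator.

For $r=3$, the matrix $\omega=e_1e_2e_3$ is symmetric, orthogonal and not scalar, so it has both eigenvalues $\pm1$. It commutes with $E$, and $E\wedge E=\omega E$. If $P+\omega Q=0$ with $P,Q\in E$, then $P+Q$ and $P-Q$ each vanish on a nonzero eigenspace of $\omega$. Nonzero elements of $E$ are invertible, so $P=Q=0$.

We may therefore write $\Omega=\Omega_1+\Omega_2$, with alternating bilinear maps into $E$ and $E\wedge E$, respectively.

*Step 4: the coefficients.* Fix $y$ with $v_y\ne0$. The maps $z\mapsto v_y\wedge v_z$ and $z\mapsto v_z\bmod\mathbb Rv_y$ both have rank $r-1\ge2$. By (12) and the elementary fact,
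$$
\Omega_2(y,z)=\lambda(y)\,v_y\wedge v_z,\qquad \Omega_1(y,z)=\mu(y)v_z-\ell^{\,y}(z)v_y
$$
for all $z$. Here $\lambda(y)$ and $\mu(y)$ are numbers, and $\ell^{\,y}$ is a linear functional.

When $v_y,v_z$ are independent, antisymmetry gives $\lambda(y)=\lambda(z)$ and $\ell^{\,y}(z)=\mu(z)$. Hence $\lambda$ is constant. Any two functionals $\ell^{\,y}$ and $\ell^{\,y'}$ agree outside a union of two proper subspaces, so they coincide. Call the common functional $\ell$. Then $\mu(z)=\ell_z$ whenever $v_z\ne0$.

Thus $\Omega(y,z)=(\ell\wedge v+\lambda\,v\wedge v)(y,z)$ whenever $v_y\ne0$. Linearity in $y$ extends this to all of $V$. ∎

## Appendix C. Proof of Lemma 4

Let $z_i=(x_i,w_i)$, $0\le i\le l$, be admissible, and put $D=(z_1,\dots,z_l)$. Measuring $z_i$ exactly $t_i$ times is equivalent to one measurement with noise covariance $I/t_i$. With $T=\operatorname{diag}(t_i)\otimes I$, the predictive covariance at $z_0$ is
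$$
K(z_0,z_0)-K(z_0,D)\big(I+TK(D,D)\big)^{-1}TK(D,z_0).
$$
This rational function of $t$ lies in $\mathcal V$ at all positive integer points, and hence identically. Its Taylor coefficient of $t_1\cdots t_l$ at the origin gives
$$
\sum_{\pi}K(z_0,z_{\pi(1)})K(z_{\pi(1)},z_{\pi(2)})\cdots K(z_{\pi(l)},z_0)\in\mathcal V, \tag{13}
$$
where $\pi$ ranges over the permutations of $\{1,\dots,l\}$. For $l\le2$ this is the claim for admissible $w_i$, since $\kappa>0$.

For $l\ge3$, pair each ordering with its reverse. Then (13) reads
$$
\sum_{\mathcal H}\Big(\prod_{\{i,j\}\in\mathcal H}\psi(\|x_i-x_j\|)\Big)\big(C_{\mathcal H}+C_{\mathcal H}^\top\big)\in\mathcal V. \tag{14}
$$
The sum is over undirected Hamiltonian cycles on $\{0,\dots,l\}$. The matrix $C_{\mathcal H}$ is the corresponding cyclic product based at $w_0$, and it does not depend on the states.

Modulo $\mathcal V$, the sum in (14) is real-analytic on the set of configurations of distinct points in $\mathbb R^n$. That set is connected because $n\ge2$. The sum vanishes modulo $\mathcal V$ on an open subset, so (14) holds for all such configurations, including those outside $\mathcal X$.

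Place $x_0,\dots,x_l$ in this order at the vertices of a regular polygon with side $R$. The boundary cycle has weight $\psi(R)^{l+1}$. Every other cycle uses a diagonal, so its weight is $o(\psi(R)^{l+1})$ by Assumption 1. Dividing by $\psi(R)^{l+1}$ and letting $R\to\infty$ gives $C+C^\top\in\mathcal V$.

Finally, $C$ is a homogeneous quadratic polynomial in each $w_i$, and $\mathcal U$ has nonempty interior. The conclusion therefore extends to all $w_i\in\mathbb R^{1+m}$. ∎

## Appendix D. Proof of Proposition 3

*(a)* The inverse of a block matrix with entries in $\mathcal A$ is a polynomial in that matrix, so its entries also lie in $\mathcal A$. By (2), the span $\mathcal V$ of the predictive covariances consists of symmetric elements of $\mathcal A$.

For the reverse inclusion, let $\mathcal B$ be the span of the words
$$
\Sigma(T_1\otimes I)\Sigma\cdots(T_l\otimes I)\Sigma,\qquad l\ge0,\quad T_i\text{ symmetric}.
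$$
Symmetric matrices are spanned by the matrices $ww^\top$. Lemma 4 therefore gives
$$
(w^\top\otimes I)(M+M^\top)(w\otimes I)\in\mathcal V\qquad\text{for all }M\in\mathcal B\text{ and all }w. \tag{15}
$$
The space $\mathcal B$ is closed under $(M,M')\mapsto M(T\otimes I)M'$ for symmetric $T$. In particular it is an algebra. It contains the invertible matrix $\Sigma$, so it contains $I$ by the Cayley–Hamilton theorem. It then contains $T\otimes I$ for every symmetric $T$, and hence for every $T$, since symmetric matrices generate the full matrix algebra.

Let $w$ be the first standard basis vector. Multiplying $\Sigma$ on both sides by matrix units shows that $\mathcal B$ contains $ww^\top\otimes P$ for every block $P$ of $\Sigma$. The same follows for every $P\in\mathcal A$. By (15), $P+P^\top\in\mathcal V$.

*(b) Sufficiency.* The division type is covered by Proposition 1. In the second alternative, $\Gamma(w)^\top\Gamma(w)=\Gamma(w)\Gamma(w)^\top$ is scalar. Conditioning on one measurement thus preserves the form $\kappa(x,x')\Gamma(w)\Gamma(w')^\top$ and changes only the function $\kappa$. All predictive covariances are scalar.

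*Necessity.* Normalize so that $A=I$. Each $\Sigma(w,w)$ is scalar. Since $\Sigma\ne0$, some admissible $z$ has $K(z,z)=\beta I$ with $\beta>0$. One measurement at $z$ leaves the covariance $\beta I-\beta^2(\beta I+S)^{-1}$. This is scalar, so $S$ is scalar. After a common rescaling of $K$ and $S$, Lemma 4 applies with $\mathcal V=\mathbb RI$.

Choose $w_0$ with $\Sigma(w_0,w_0)=I$, and let $\mathbb D$ be the span of the cyclic products based at $w_0$. It contains $I$ and is closed under products and transposition. Its symmetric elements are scalar, so its skew-symmetric elements form a Clifford space. If that space contains an orthonormal pair $e_1,e_2$, it also contains $e_1e_2$. Any unit element $e_3$ of it orthogonal to $e_1,e_2$ makes $e_1e_2e_3$ a symmetric element of $\mathbb D$, which forces $e_3=\pm e_1e_2$. Thus $\mathbb D$ is a division algebra. This is the classical argument for Frobenius' theorem.

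Put $\Gamma(w)=\Sigma(w,w_0)$. Its symmetric part is scalar by polarization. The matrix $\Gamma(w)^\top\Gamma(w)$ is a symmetric cyclic product, so it is scalar too. Hence $\Gamma$ takes values in $\mathbb RI+E$ for a Clifford space $E$. The Schur complement
$$
\Sigma'(w,w')=\Sigma(w,w')-\Gamma(w)\Gamma(w')^\top
$$
is positive semidefinite. It satisfies $\Sigma'(w,w_0)=0$ and $\Sigma'(w,w)=\delta(w)I$ for a quadratic form $\delta$. If $\delta\equiv0$, then $\Sigma'=0$, which is the second alternative.

Otherwise, use the cyclic products
$$
\Gamma(w)^\top\Sigma(w,w')\Gamma(w')\in\mathbb D. \tag{16}
$$
For $w'=w+w_0$ we have $\Gamma(w')=\Gamma(w)+I$ and $\Sigma'(w,w')=\delta(w)I$. The matrix in (16) is then a scalar matrix plus $\delta(w)\Gamma(w)^\top$. So $\Gamma(w)\in\mathbb D$ on the dense set where $\delta(w)\ne0$, and hence for all $w$.

Since $\Gamma(w_0)=I$, the matrix $\Gamma(w)$ is invertible on a dense set. By (16) and continuity, $\Sigma(w,w')\in\mathbb D$ for all $w,w'$. ∎
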